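# Attainable Bayesian Generalization Errors under Covariate Shift in Singular Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, the Bayesian generalization error grows by at most the maximum density ratio $M$ (Yamazaki et al., 2007). We ask what else is true when one model is trained on several distributions. The setting is realizable analytic regression with Gaussian noise on a finite input set. The shares of the leading error carried by the inputs form a gradient field in the logarithm of the training distribution. We prove that no other restriction survives approximation: every continuous gradient field with values in the probability simplex is a locally uniform limit of the shares of polynomial models. In particular, each of two distributions can be learned better from the other, and the density-ratio bound can be nearly tight in both directions at once. Regular models can do neither. We also prove a lower bound that is independent of the parameter and output dimensions. For two fixed, distinct, positive distributions with maximum ratios $M$ and $M'$, the smallest two-way gap to the bound at learning coefficient $\lambda$ is $(MM')^{-\lambda/2+O(\sqrt\lambda)}$ as $\lambda\to\infty$.

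## 1. Introduction

A learner is often trained on one input distribution $q_0$ and evaluated on another, $q_1$, while the relation between inputs and outputs stays the same. This is *covariate shift* (Shimodaira, 2000). For a regular model, its asymptotic effect is determined by two Fisher information matrices. Layered and latent-variable models are *singular*: their Fisher information degenerates, and that description is unavailable.

Without a shift, a singular model that contains the truth has Bayesian generalization error asymptotic to $\lambda/n$, where $\lambda$ is the learning coefficient (Watanabe, 2009). Yamazaki, Kawanabe, Watanabe, Sugiyama and Müller (2007) showed that the corresponding coefficient $S(q_0,q_1)$ under a shift involves lower order terms of the stochastic complexity. Because these terms are hard to calculate, they gave an upper bound, which in this situation reads

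$$S(q_0,q_1)\le M\lambda,\qquad M=\max_x \frac{q_1(x)}{q_0(x)}. \tag{1}$$

They left its tightness for future study.

For a single ordered pair of distributions, tightness is easy: take a model that is uncertain only at the input with the largest ratio. However, the coefficients of one model under different training distributions are linked. For example, every regular model satisfies $S(q_0,q_1)S(q_1,q_0)\ge\lambda^2$, and falls well short of (1) in at least one of the two directions. One might hope that a better understanding of the lower order terms would extend such laws to singular models.

This paper determines how far that hope can be realized for realizable analytic regression with Gaussian noise on a finite input set. Our first result describes, up to arbitrarily small error, every way in which $S/\lambda$ can depend on the two distributions. Apart from a gradient condition, the dependence is arbitrary. For finitely many training distributions the gradient condition imposes nothing, and the construction extends to scalar polynomial regression on $[0,1]$.

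The construction uses a large $\lambda$. Our second result is an inequality, valid for all models in the finite-input setting, which shows that this is necessary. Together with a matching example, it gives the exact exponential rate at which (1) can be approached in both directions.

## 2. Bayesian estimation in singular regression

This section fixes the setting and derives the asymptotic formulas needed later. They follow from the methods of Watanabe (2009; 2010).

### 2.1. Bayesian inference

Training inputs $X^n$ are drawn independently from $q_0$, and outputs $Y^n$ from $r(y|x)$. Let $p(y|x,w)$ be the model, $\varphi(w)$ a prior on a set $\Omega$, and $p(y|x,X^n,Y^n)$ the posterior average of the model. The generalization error on $q_1$ and the average normalized stochastic complexity are

$$G^1(n)=E\int r(y|x)\log\frac{r(y|x)}{p(y|x,X^n,Y^n)}\,dy\,q_1(dx),$$

$$F(n)=-E\log\int\prod_{i=1}^n\frac{p(Y_i|X_i,w)}{r(Y_i|X_i)}\,\varphi(w)\,dw .$$

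Throughout, a *model* means a triple $(r,p,\varphi)$ that satisfies the following assumptions.

**(A1)** $p(y|x,w)$ is the Gaussian $\mathcal N(f(x,w),I_N)$ on $\mathbb R^N$, and $r(y|x)=p(y|x,w^*)$ for some $w^*\in\Omega$. Moreover,
$$f(x,w)-f(x,w^*)=\Psi(x)g(w),$$
where $\Psi$ is a bounded measurable $N\times p$ matrix function and $g$ is real analytic near $\Omega$.

**(A2)** $\Omega$ is compact and defined by finitely many analytic inequalities. The prior is a nonnegative analytic function times a positive smooth function. The prior probability of $\{|g|\le\epsilon\}$ is positive for $\epsilon>0$ and zero for $\epsilon=0$.

Put $J(q)=\int\Psi^\top\Psi\,dq$. Training distributions are required to have $J(q_0)$ positive definite. On a finite input set, the factorization in (A1) holds for every $f$ that is analytic in $w$.

### 2.2. Asymptotic generalization error

Call a measure $\mu$ *$\lambda$-homogeneous* if it is nonzero, finite on bounded sets, and satisfies $\mu(tA)=t^{2\lambda}\mu(A)$ for $t>0$. Such a measure has a polar form

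$$\mu=\int\sigma(du)\int_0^\infty \delta_{tu}\,t^{2\lambda-1}dt, \tag{2}$$

where $\sigma$ is a finite measure on the unit sphere of any chosen norm. Let $\nu$ be the prior law of $g(w)$, and let $B_t$ be the open ball of radius $t$ about zero.

**Lemma 1** *There are a rational $\lambda>0$, an integer $m\ge1$ and a $\lambda$-homogeneous $\mu$ such that*
$$\nu_n(A)=n^\lambda(\log n)^{1-m}\,\nu(n^{-1/2}A)$$
*converges vaguely to $\mu$. Also, $\nu_n(B_t)\le Kt^{2\lambda}$ for $t\ge1$ and $n\ge3$.*

Here and below, $K$ denotes a constant that may change between occurrences. The number $\lambda$ is the usual learning coefficient. For positive definite $J$ and $\zeta\sim\mathcal N(0,J)$, define

$$Z=\int e^{\zeta\cdot h-h^\top Jh/2}\mu(dh),\qquad C(J,\mu)=-E\log Z,\qquad \Sigma(J,\mu)=E\big[\langle h\rangle\langle h\rangle^\top\big],$$

where $\langle\cdot\rangle$ is the average under the normalized integrand of $Z$.

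**Proposition 1** *Under (A1) and (A2),*
$$F(n)=\lambda\log n-(m-1)\log\log n+C(J(q_0),\mu)+o(1),$$
$$G^1(n)=\frac{S(q_0,q_1)}n+o\Big(\frac1n\Big),\qquad S(q_0,q_1)=\tfrac12\operatorname{tr}\big[J(q_1)\,\Sigma(J(q_0),\mu)\big].$$
*Furthermore, $C$ is continuously differentiable in $J$, with $\nabla_JC=\Sigma/2$, and $S(q_0,q_0)=\lambda$.*

Both statements are proved in Appendix A. They identify the lower order contribution noticed by Yamazaki et al. (2007): the difference $S(q_0,q_1)-\lambda$ is the derivative of the constant term of $F(n)$ in the direction $q_1-q_0$.

## 3. Attainable generalization errors under covariate shift

We now characterize the possible dependence of $S$ on the two distributions.

### 3.1. Notations

Let the input set be $\{1,\dots,k\}$ with $k\ge2$. Take $g=(f(x,w)-f(x,w^*))_x$, so that $h=(h_1,\dots,h_k)$ consists of $k$ blocks in $\mathbb R^N$ and $J(q)=\operatorname{diag}(q_xI_N)$. For $q\in(0,\infty)^k$, put

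$$c(q)=C(J(q),\mu),\qquad \pi_x(q)=\frac{q_x}{\lambda}\frac{\partial c}{\partial q_x}=\frac{q_x}{2\lambda}E|\langle h_x\rangle|^2. \tag{3}$$

Homogeneity gives $c(tq)=c(q)+\lambda\log t$, so $\pi(q)$ is a probability vector. We call $\pi_x(q)$ the *error share* of $x$. It is the fraction of the unshifted error $\lambda/n$ that is incurred at $x$. Proposition 1 becomes

$$S(q_0,q_1)=\lambda\sum_x\pi_x(q_0)\,W_x,\qquad W_x=\frac{q_1(x)}{q_0(x)}. \tag{4}$$

For distinct positive distributions $q_0,q_1$, write
$$M=\max_xW_x,\qquad M'=\max_x W_x^{-1},\qquad R=MM'>1 .$$

A *potential* is a continuously differentiable function $\Phi:\mathbb R^k\to\mathbb R$ whose gradient is everywhere a probability vector. By (3), every model satisfies $\pi(q)=\nabla\Phi(\log q)$ for the potential $\Phi(z)=c(e^z)/\lambda$.

### 3.2. Realization of all potentials

Our examples have the form

$$f(x,w)=|t|^{2j}u_x(b),\qquad w=(t,b)\in[-1,1]^d\times[0,1]. \tag{5}$$

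The true function is zero and the prior is uniform. The maps $u_x:[0,1]\to\mathbb R^N$ are polynomials with no common zero. Such a model has $\lambda=d/(4j)$, so every positive rational $\lambda$ is available.

**Theorem 1** *Let $\Phi$ be a potential, $\mathcal Q$ a compact set of positive distributions on $\{1,\dots,k\}$, and $\epsilon>0$. For every sufficiently large rational $\lambda$, there is a model (5) with learning coefficient $\lambda$ such that*
$$\max_{q\in\mathcal Q}|\pi(q)-\nabla\Phi(\log q)|<\epsilon .$$
*Hence a map on the positive distributions is a locally uniform limit of error shares of models if and only if it equals $\nabla\Phi(\log q)$ for some potential $\Phi$.*

The output dimension and the degrees of the polynomials may depend on $\Phi$, $\mathcal Q$, $\epsilon$ and $\lambda$. For finitely many training distributions, the shares can be prescribed independently.

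**Corollary 1** *Let $q_0,\dots,q_L$ be distinct positive distributions on a finite set, or distinct positive continuous densities on $[0,1]$. Let $\Pi_0,\dots,\Pi_L$ be arbitrary probability measures on the same space. For every $\epsilon>0$, some model satisfies*
$$\Big|\frac{S(q_i,q_l)}\lambda-\int\frac{q_l}{q_i}\,d\Pi_i\Big|<\epsilon\qquad\text{for all }i,l .$$
*On $[0,1]$, the model can be chosen with scalar output and with $f$ polynomial in $(x,w)$. Conversely, for every model, the matrix $S(q_i,q_l)/\lambda$ has exactly this integral form for some $\Pi_0,\dots,\Pi_L$.*

Appendix B contains the proofs.

**Example 1** *For $\beta\ne0$, let $\Phi(z)=\beta^{-1}\log\sum_xe^{\beta z_x}$. The prescribed shares are proportional to $q_x^\beta$, so the prediction error at $x$ is proportional to $q_x^{\beta-1}$. When $\beta>1$, the most frequently observed input is predicted worst.*

*Take $q_0=(0.9,0.1)$ and $q_1=(0.1,0.9)$, so that $M=M'=9$. For $\beta=3$, both $S(q_0,q_1)$ and $S(q_1,q_0)$ can be made about $0.123\lambda$. Each distribution is then learned about eight times better from the other than from itself. For $\beta=-3$, both can be made about $8.99\lambda$, against the bound $9\lambda$.*

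### 3.3. Discussion of the theorem

#### 3.3.1. Comparison with regular models

Consider a regular model with $d$ parameters. That is, the true parameter is unique and interior, the prior is positive there, and the Fisher matrices $I_0,I_1$ under $q_0,q_1$ are nonsingular. Then $\mu$ is a multiple of Lebesgue measure on a $d$-dimensional subspace. Proposition 1 gives the classical formulas $\lambda=d/2$ and $S(q_0,q_1)=\frac12\operatorname{tr}(I_0^{-1}I_1)$.

The eigenvalues of $I_0^{-1}I_1$ lie in $[1/M',M]$. The Cauchy–Schwarz and Kantorovich inequalities therefore yield

$$1\le\frac{S(q_0,q_1)S(q_1,q_0)}{\lambda^2}\le\frac{(R+1)^2}{4R}. \tag{6}$$

In contrast, Corollary 1 shows that the pairs $(S(q_0,q_1),S(q_1,q_0))/\lambda$ of general models are dense in the whole rectangle $[1/M',M]\times[1/M,M']$. Both sides of (6) fail by as much as (4) permits.

*Table 1. Two-way behavior under covariate shift.*

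| | Regular models | All models |
|---|---|---|
| $S(q_0,q_1)S(q_1,q_0)/\lambda^2$ | in $[1,(R+1)^2/(4R)]$ | dense in $[1/R,R]$ |
| Both shifts reduce the error | impossible | possible |
| Eq. (1) arbitrarily close to tight both ways | impossible | possible |

#### 3.3.2. Mechanism of the construction

At each input, our models spread their prior over many orthogonal directions. A departure from the truth in an unknown direction is invisible below a sharp detection threshold and is rejected above it. The posterior of the amplitudes is thus close to the prior restricted to a box whose sides are proportional to $q_x^{-1/2}$.

The constant term of the stochastic complexity then records the prior mass of this box. When $\lambda$ is large, the mass concentrates at the outer corner. Changing the training distribution moves that corner, so the error shares read off the logarithmic gradient of a density that we are free to choose.

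## 4. Limits imposed by the learning coefficient

Theorem 1 lets $\lambda$ grow. We next ask what is possible at a given $\lambda$, with no limit on the number of parameters or outputs.

### 4.1. An inequality for the stochastic complexity

Set
$$\eta(\lambda)=k\log2+2\sqrt{\lambda k\log 2}.$$

**Theorem 2** *For every model on $\{1,\dots,k\}$ satisfying (A1) and (A2), and all $q,q'\in(0,\infty)^k$,*
$$c(q')\ \ge\ c(q)-\log\sum_x\pi_x(q)\Big(\frac{q_x}{q'_x}\Big)^{\lambda}-\eta(\lambda). \tag{7}$$
*The term $\eta(\lambda)$ can be omitted if $\mu$ is invariant under $h_x\mapsto-h_x$ for each $x$ separately.*

Thus the error shares under one training distribution limit how much any other training distribution can lower the stochastic complexity.

### 4.2. Two-way tightness of the density-ratio bound

Fix distinct positive distributions $q_0,q_1$ on $\{1,\dots,k\}$. For rational $\lambda>0$, define the *two-way gap*

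$$\delta(\lambda)=\inf\ \max\Big\{1-\frac{S(q_0,q_1)}{M\lambda},\ 1-\frac{S(q_1,q_0)}{M'\lambda}\Big\},$$

where the infimum is over all models with learning coefficient $\lambda$. This is the largest relative improvement of (1) that can be guaranteed in at least one direction. Let $\gamma_0$ be the smallest positive value among the numbers $1-W_x/M$ and $1-1/(M'W_x)$.

**Theorem 3** *For every rational $\lambda>0$,*
$$\gamma_0R^{-\lambda}\big(R^{\lambda/2}e^{-\eta(\lambda)}-1\big)\ \le\ \delta(\lambda)\ \le\ \frac1{1+R^{\lambda/2}}. \tag{8}$$
*Consequently, with $q_0,q_1$ fixed and $\lambda\to\infty$,*
$$\log\delta(\lambda)=-\frac\lambda2\log(MM')+O(\sqrt\lambda).$$
*Moreover, $\delta(\lambda)$ is bounded away from zero on every bounded range of $\lambda$.*

Theorems 2 and 3 are proved in Appendix C.

For regular models, (6) gives a gap of at least $(1-1/R)/2$ in every dimension. For general models some improvement of (1) always remains, but it is exponentially small in $\lambda$. Reaching a gap of $\epsilon$ requires, and is possible with, $\lambda=(2+o(1))\log(1/\epsilon)/\log R$ as $\epsilon\to0$.

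### 4.3. Related works

Shimodaira (2000) analyzed regular models under covariate shift. The bound (1), and the observation that lower order terms matter in singular models, are due to Yamazaki et al. (2007). The limiting posterior of Section 2 is the renormalized posterior of Watanabe (2009; 2010), written in function space. The identity $\nabla_JC=\Sigma/2$ is a version of the relation between relative entropy and mismatched estimation (Verdú, 2010).

Recently, Nakamura and Matsugu (2026) studied posterior covariances of losses under two distributions in singular models, and obtained their coefficients under additional convergence assumptions. These works start from a given model. We know of no earlier description of the set of attainable coefficients, and of no inequality such as (7).

It is known that a mismatched training distribution can outperform a matched one (González & Abu-Mostafa, 2015; Medvedev et al., 2025). Such a one-way gain already occurs in regular models, whereas the mutual gain of Example 1 does not. Chen et al. (2021) proved a realization theorem in a similar spirit to ours, for the error of linear regression as a function of the dimension.

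The threshold behind our construction is that of the random energy model (Derrida, 1981), which is also familiar from sparse signal detection (Ingster & Suslina, 2003). The lower bound uses the convex bodies of Ball (1988) and the reverse hypercontractivity of Borell (1982).

## 5. Conclusions

For realizable analytic Gaussian regression on a finite input set, the error shares are the gradient of a potential, and every potential can be approximated by polynomial models. The two-way laws (6) of regular models therefore have no general extension. At a fixed learning coefficient, a two-way improvement of the density-ratio bound survives, and we determined its exponential order.

All limits in $n$ are taken with the model fixed, and our examples are built for the purpose. We have not determined which potentials arise in standard architectures, or whether the $O(\sqrt\lambda)$ term in Theorem 3 is needed. Misspecified models and changes of $r(y|x)$ are outside the scope of these results.

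## A. Proof of Lemma 1 and Proposition 1

**Proof of Lemma 1.** We use resolution of singularities in the following form (Watanabe, 2009, Chapter 6; 2010, Section 4). The prior integral over a neighborhood of $\{g=0\}$ is a finite sum of integrals over cubes $[0,1]^d$. On each cube, $g=v^\alpha a(v)$ and the measure is $v^\beta b(v)\,dv$. Here $\alpha,\beta$ are multi-indices, $a$ is continuous and nowhere zero, and $b$ is continuous and positive on $[0,1)^d$. Cubes with $\alpha=0$ do not contribute to the limit.

On one cube, let $2\lambda'=\min_i(\beta_i+1)/\alpha_i$, attained on a set $I$ of $m'$ indices. Write
$$v=(v_I,v'),\qquad s=\prod_{i\in I}v_i^{\alpha_i},\qquad \omega=\prod_{i\notin I}v_i^{\alpha_i}.$$
Under the normalized measure $\prod_{i\in I}v_i^{\beta_i}dv_i$, the variables $-\alpha_i\log v_i$ are independent exponentials of rate $2\lambda'$. Hence $s$ has density proportional to $s^{2\lambda'-1}(\log 1/s)^{m'-1}$. Given $s$, these variables are uniform on a simplex, so $v_I\to0$ in probability as $s\to0$.

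For continuous, compactly supported $\chi$, the substitution $t=s\omega/\epsilon$ turns the integral of $\chi(g/\epsilon)$ over the cube into

$$K\epsilon^{2\lambda'}\!\int\! dv'\prod_{i\notin I}v_i^{\beta_i-2\lambda'\alpha_i}\int_0^{\omega/\epsilon}t^{2\lambda'-1}\Big(\log\frac{\omega}{\epsilon t}\Big)^{m'-1}E\Big[\chi(ta)\,b\ \Big|\ s=\frac{\epsilon t}{\omega}\Big]dt .$$

The exponents $\beta_i-2\lambda'\alpha_i$ exceed $-1$, and only a bounded range of $t$ contributes. For $\epsilon\le1/e$, the logarithm is at most $(1+|\log t|)\log(1/\epsilon)$. After division by $\epsilon^{2\lambda'}(\log1/\epsilon)^{m'-1}$, dominated convergence gives the integral of $\chi$ against a $\lambda'$-homogeneous measure.

Take the smallest $\lambda'$, then the largest accompanying $m'$, sum over the cubes, and set $\epsilon=n^{-1/2}$. This proves convergence. It also gives $\nu(B_s)\le Ks^{2\lambda}(1+\log_+(1/s))^{m-1}$ for all $s>0$, which implies the growth bound. ∎

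**Lemma 2** *Suppose $J_n\to J$ with $J$ positive definite, $\mu_n\to\mu$ vaguely with $\mu$ $\lambda$-homogeneous, and $\mu_n(B_t)\le Kt^{2\lambda}$ for $t\ge1$. Then $C(J_n,\mu_n)\to C(J,\mu)$ and $\Sigma(J_n,\mu_n)\to\Sigma(J,\mu)$. For large $n$, the quantities $|C|$ and $E\langle|h|^3\rangle$ formed from $\mu_n$ are uniformly bounded over any compact set of positive definite matrices.*

*Proof.* Write $\zeta=J_n^{1/2}\xi$ with $\xi$ standard Gaussian. Uniformly over such a compact set, the exponent in $Z$ is at most $K|\xi|^2-2a|h|^2$ for some $a>0$. Also, $Z\ge\mu_n(B_1)e^{-K(1+|\xi|)}$ and $\liminf\mu_n(B_1)>0$. It follows that
$$|\log Z|\le K(1+|\xi|^2),\qquad \langle e^{a|h|^2}\rangle\le e^{K(1+|\xi|^2)}.$$
By Markov's inequality, $\langle|h|^3\rangle\le K(1+|\xi|^3)$. For fixed $\xi$, vague convergence and the Gaussian tail bound imply convergence of $Z$ and $\langle h\rangle$. Dominated convergence finishes the proof. ∎

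**Proof of Proposition 1.** Condition on $X^n$ and put $J_n=n^{-1}\sum_i\Psi(X_i)^\top\Psi(X_i)$. With $h=\sqrt n\,g(w)$, the likelihood ratio is exactly $e^{\zeta\cdot h-h^\top J_nh/2}$, where $\zeta\sim\mathcal N(0,J_n)$. For nonsingular $J_n$, the conditional stochastic complexity is therefore
$$\lambda\log n-(m-1)\log\log n+C(J_n,\nu_n).$$

Next, let $A$ be a random vector with $|A|\le B$, and put $\Lambda(s)=\log E_Ae^{sy\cdot A-s^2|A|^2/2}$. For standard Gaussian $y$,
$$\Lambda(0)=0,\qquad E_y\Lambda'(0)=0,\qquad E_y\Lambda''(0)=-|EA|^2.$$
Under the tilted law of $A$, the derivative $\Lambda'''$ is the third cumulant of $U=y\cdot A-s|A|^2$ minus $3\operatorname{Cov}(U,|A|^2)$. Thus $|\Lambda'''(s)|\le K(1+|y|)^3e^{2B|y|}E|A|^3$ on $[0,1]$. The divergence from $\mathcal N(0,I)$ to the mixture $E_A\mathcal N(A,I)$ is consequently
$$-E_y\Lambda(1)=\tfrac12|EA|^2+O(E|A|^3).$$

Apply this to the posterior law of $A=\Psi(x)g(w)=\Psi(x)h/\sqrt n$. When $J_n$ is in a small fixed neighborhood of $J(q_0)$, Lemma 2 shows that $n$ times the conditional generalization error is
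$$\tfrac12\operatorname{tr}[J(q_1)\Sigma(J_n,\nu_n)]+O(n^{-1/2}).$$
The complementary event has exponentially small probability by Hoeffding's inequality. On it, convexity of the divergence bounds the conditional error by $B^2/2$ and the conditional stochastic complexity by $nB^2/2$. Since $J_n\to J(q_0)$ almost surely, Lemma 2 gives both expansions.

Finally, differentiate along $J+sH$ for symmetric $H$. The heat equation for the law of $\zeta$, together with the explicit dependence of $Z$ on $J$, gives
$$\frac{d}{ds}E\log Z=\tfrac12E\operatorname{tr}\big[H(\langle hh^\top\rangle-\langle h\rangle\langle h\rangle^\top)\big]-\tfrac12E\langle h^\top Hh\rangle=-\tfrac12\operatorname{tr}(H\Sigma).$$
The bounds in Lemma 2 justify the differentiation, and $\Sigma$ is continuous. Differentiating $C(tJ,\mu)=C(J,\mu)+\lambda\log t$ yields $S(q_0,q_0)=\lambda$. ∎

## B. Proof of Theorem 1 and Corollary 1

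Formula (3) defines shares for any homogeneous measure, and multiplying the measure by a constant does not change them. We first show that it suffices to construct such a measure.

**Lemma 3** *Let $\lambda>0$ be rational, and let $\mu$ be $\lambda$-homogeneous on the nonnegative orthant of $\mathbb R^{kN}$. Its shares are a locally uniform limit of the shares of models (5) with learning coefficient $\lambda$.*

*Proof.* Use (2) with the $\ell_1$ norm, and normalize $\sigma$ to be a probability measure on the simplex. It is the law of $u(b)$ for some measurable map $u$ and uniform $b\in[0,1]$. Approximate $u$ in $L^1$ by continuous simplex-valued maps, and these by their Bernstein polynomials. The polynomials still take values in the simplex, so they never vanish.

The limit measure of the resulting model (5) is, up to a constant, (2) with $\sigma$ replaced by the law of the polynomial. These laws converge weakly to $\sigma$, so Lemma 2 applies. ∎

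Let $\varrho$ be $\lambda$-homogeneous on $[0,\infty)^k$, and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Define $\mu_N$ as the image of $\varrho$ and independent uniform indices $i_1,\dots,i_k$ under
$$(\tau,i)\mapsto h=(\tau_1e_{i_1},\dots,\tau_ke_{i_k}).$$
With $a_N=\sqrt{2\log N}$ and independent standard Gaussians $\xi_{xi}$, put
$$Y_x(t)=\frac1N\sum_{i=1}^N\exp\big(ta_N\xi_{xi}-t^2a_N^2/2\big).$$
By homogeneity, the partition function of $\mu_N$ at $q$ is

$$Z=a_N^{2\lambda}\int\prod_xY_x(\sqrt{q_x}\,\tau_x)\,\varrho(d\tau). \tag{9}$$

**Lemma 4** *As $N\to\infty$,*
$$\Delta_N=\int\Big|\prod_xY_x(\tau_x)-\mathbf 1\{\max_x\tau_x\le1\}\Big|\,\varrho(d\tau)\to0\quad\text{in probability.}$$

*Proof.* Let $\mathcal E_x=\{\max_i\xi_{xi}\le a_N\}$ and $\mathcal E=\bigcap_x\mathcal E_x$. The Gaussian tail bound gives $P(\mathcal E^c)\le k/(a_N\sqrt{2\pi})\to0$. A Gaussian change of mean gives

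$$E[Y_x(t)\mathbf 1_{\mathcal E_x}]\le P\big(\xi_{x1}\le(1-t)a_N\big)\le e^{-a_N^2(t-1)_+^2/2}. \tag{10}$$

For $t<1$, choose $s\in(1,2]$ with $st^2<1$. Independent centered variables satisfy $E|\sum V_i|^s\le2\sum E|V_i|^s$ (von Bahr & Esseen, 1965). Hence
$$E|Y_x(t)-1|^s\le KN^{1-s}N^{s(s-1)t^2}=KN^{(s-1)(st^2-1)}\to0 .$$

Multiply the integrand of $\Delta_N$ by $\mathbf 1_{\mathcal E}$ and take its expectation. By independence of the blocks, this tends to zero when $\max\tau_x<1$. By (10), it also tends to zero when $\max\tau_x>1$. The set $\{\max\tau_x=1\}$ is $\varrho$-null by homogeneity.

For $N\ge2$, the expectation is at most $2\prod_xe^{-(\tau_x-1)_+^2/2}$, which is $\varrho$-integrable. Thus $E[\Delta_N\mathbf 1_{\mathcal E}]\to0$. ∎

**Proof of Theorem 1.** Replace $\Phi$ by a convex combination with the potential $k^{-1}\sum_xz_x$, giving the latter a small weight. We may then assume $\partial_x\Phi\ge a>0$ everywhere.

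Let $\varrho$ be the image of $e^{-\lambda\Phi(v)}dv$ under $\tau_x=e^{-v_x/2}$. The identity $\Phi(v+t\mathbf 1)=\Phi(v)+t$ gives the required scaling. The mass of the unit cube is finite, because $\Phi(v)\ge\Phi(0)+a\sum_xv_x$ for $v\ge0$. So $\varrho$ is $\lambda$-homogeneous.

Put $z=\log q$. Translating $v$ in (9) gives
$$Z=a_N^{2\lambda}\int_{\mathbb R^k}e^{-\lambda\Phi(z+v)}\prod_xY_x(e^{-v_x/2})\,dv .$$
The training distribution now appears only inside $\Phi$. Since $\nabla\Phi$ is bounded, we may differentiate under the integral and the expectation. By (3), the shares of $\mu_N$ are
$$\pi(q)=E\int\nabla\Phi(z+v)\,P_{N,z}(dv),$$
where $P_{N,z}$ is the normalized integrand.

Let $P_z$ have density proportional to $e^{-\lambda\Phi(z+v)}\mathbf 1\{v\ge0\}$. Since $|\Phi(z+v)-\Phi(v)|\le\|z\|_\infty$, the total variation distance between $P_{N,z}$ and $P_z$ is at most $\min(1,K\Delta_N)$, uniformly for bounded $z$. By Lemma 4, for fixed $\lambda$,

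$$\pi(q)\to\int\nabla\Phi(z+v)\,P_z(dv)\qquad(N\to\infty), \tag{11}$$

uniformly on $\mathcal Q$.

Integration by parts in $v_x$ gives $\int v_x\,\partial_x\Phi(z+v)\,P_z(dv)=1/\lambda$. Therefore $\int v_x\,P_z(dv)\le1/(a\lambda)$. As $\nabla\Phi$ is bounded and continuous, the right side of (11) tends to $\nabla\Phi(z)$ as $\lambda\to\infty$, uniformly on $\mathcal Q$. Choose $\lambda$ large, then $N$ large, and apply Lemma 3.

For the remaining implication, the shares of each model are the gradient of a potential and are invariant under $z\mapsto z+t\mathbf 1$. Locally uniform convergence on positive distributions is thus locally uniform convergence on $\mathbb R^k$. After normalizing $\Phi(0)=0$, the potentials converge to a potential with the limiting gradient. ∎

**Proof of Corollary 1.** First let the input set be finite. Choose positive probability vectors $p_i$ close to $\Pi_i$. Put $z_i=\log q_i$ and $\bar p=\mathbf 1/k$, and let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. The points $Pz_i$ are distinct. Define
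$$\Phi(z)=\bar p\cdot z+\sum_i\chi(|P(z-z_i)|)\,(p_i-\bar p)\cdot(z-z_i).$$
Here $\chi$ is smooth, takes values in $[0,1]$ and equals one near zero. Its support is small enough that the summands have disjoint supports. By letting $\chi$ vary slowly in $\log t$, we can make $\sup_t|t\chi'(t)|$ as small as we wish.

The gradient of $\Phi$ is then a convex combination of $\bar p$ and one $p_i$, plus an arbitrarily small vector in $\mathbf 1^\perp$. Thus $\Phi$ is a potential with $\nabla\Phi(z_i)=p_i$. Theorem 1 and (4) give the claim.

On $[0,1]$, choose a partition into intervals $A_1,\dots,A_k$, and let $\bar q_i(x)=\int_{A_x}q_i$. For a fine enough partition, the vectors $\bar q_i$ are distinct, and $q_l/q_i$ is uniformly close to $\bar q_l(x)/\bar q_i(x)$ on each $A_x$. Apply the finite case to $\bar q_i$ and $(\Pi_i(A_x))_x$. This gives a polynomial map $g=(g_{xj})$ with values in $\mathbb R^{kN}$.

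Consider the functions $\mathbf 1_{A_x}(s)\sqrt2\cos(jTs)$ for $1\le j\le N$. By the Riemann–Lebesgue lemma, their Gram matrix under each $q_i$ tends to $\operatorname{diag}(\bar q_i(x)I_N)$ as $T\to\infty$. Approximate them in $L^2$ by polynomials $\psi_{xj}$, and set
$$f(s,w)=\sum_{x,j}\psi_{xj}(s)\,g_{xj}(w).$$
This scalar model has the same $g$, and hence the same $\lambda$ and $\mu$. Its matrices $J(q_i)$ are arbitrarily close to those of the finite model. Proposition 1 and Lemma 2 complete the construction.

For the converse, take
$$\Pi_i(dx)=\frac1{2\lambda}\operatorname{tr}\big[\Psi(x)^\top\Psi(x)\,\Sigma(J(q_i),\mu)\big]\,q_i(dx).$$
By Proposition 1, this is a probability measure with the required property. ∎

## C. Proof of Theorems 2 and 3

We use three published results.

* **Prékopa (1973).** Marginals of log-concave functions are log-concave.
* **Ball (1988).** If $T$ is positive, even, integrable and log-concave, then $u\mapsto(\int_0^\infty t^{s-1}T(tu)\,dt)^{-1/s}$ is a norm. For the full range $s>0$, see Brazitikos et al. (2014, Section 2.5).
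* **Borell (1982).** Let $\xi,\xi'$ be independent standard Gaussian vectors. For a positive function $V$ and $0<\theta<1$,
$$\frac1\theta\log EV(\xi)^\theta\le E_\xi\log E_{\xi'}V\big(\sqrt{1-\theta}\,\xi+\sqrt\theta\,\xi'\big).$$

**Proof of Theorem 2.** The argument applies to every $\lambda$-homogeneous measure. Write $r\circ h=(r_xh_x)_x$. Replacing $\mu$ by its image under $h\mapsto\sqrt q\circ h$, we may assume $q=\mathbf 1$. Put $r_x=\sqrt{q'_x}$ and
$$Z_r(\xi)=\int e^{\xi\cdot(r\circ h)-|r\circ h|^2/2}\mu(dh),\qquad Z=Z_{\mathbf 1}.$$
Then $c(q')=-E\log Z_r(\xi)$ for standard Gaussian $\xi$.

*Step 1: sign-symmetric measures.* Suppose $\mu$ is invariant under every block sign change. Then $Z$ is log-convex and has the same invariance, so $Z\ge Z(0)>0$. The function
$$T(h)=E\big[1/Z(\xi+h)\big]$$
is positive, bounded and sign-invariant. It is log-concave by Prékopa's theorem. Apply Ball's theorem to $T(h)e^{-\epsilon|h|^2}$ and let $\epsilon\downarrow0$. This shows that
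$$\|u\|=\Big(\int_0^\infty t^{2\lambda-1}T(tu)\,dt\Big)^{-1/(2\lambda)}$$
is a sign-invariant seminorm.

Jensen's inequality, a Gaussian change of mean, and (2) give

$$e^{c(q)-c(q')}\le E\frac{Z_r}{Z}=\int T(r\circ h)\,\mu(dh)=\int\|r\circ u\|^{-2\lambda}\sigma(du). \tag{12}$$

At $r=\mathbf 1$ the right side equals one. Hence $\|u\|>0$ for $\sigma$-almost every $u$, and $\|u\|^{-2\lambda}\sigma(du)$ is a probability measure.

For such $u$, the map $r\mapsto\|r\circ u\|/\|u\|$ is a seminorm that is even in each coordinate. It is therefore nondecreasing on the positive orthant. Let $\gamma(u)$ be its subgradient of least Euclidean norm at $\mathbf 1$. Monotonicity and homogeneity show that $\gamma(u)$ is a probability vector and that $\|r\circ u\|\ge\|u\|\,\gamma(u)\cdot r$. By convexity of $t\mapsto t^{-2\lambda}$,
$$\|r\circ u\|^{-2\lambda}\le\|u\|^{-2\lambda}\sum_x\gamma_x(u)\,r_x^{-2\lambda}.$$
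Substituting in (12), we obtain
$$c(q)-c(q')\le\log\sum_x\bar\gamma_x\,(q'_x)^{-\lambda}$$
for a probability vector $\bar\gamma$ that does not depend on $q'$. Both sides are differentiable and agree at $q'=\mathbf 1$, so their gradients agree there. By (3), $\bar\gamma=\pi(q)$. This proves (7) without the term $\eta(\lambda)$.

*Step 2: general measures.* Let $\mu^*$ be the average of the $2^k$ images of $\mu$ under block sign changes, and mark its quantities with a star. Thus
$$Z^*(\xi)=2^{-k}\sum_{\varepsilon\in\{\pm1\}^k}Z(\varepsilon\circ\xi),$$
and likewise for $Z_r^*$. We compare the two measures in three ways.

First, concavity of the logarithm gives $c^*(q')\le c(q')$.

Second, (3) reads $2\lambda\pi_x(q)=E|\nabla_x\log Z|^2$, where $\nabla_x$ is the gradient in the block $\xi_x$. The vector $\nabla_x\log Z^*$ is a convex combination of the $2^k$ vectors $\varepsilon_x(\nabla_x\log Z)(\varepsilon\circ\xi)$. Its squared norm is at most the sum of their squared norms, so $\pi^*_x(q)\le2^k\pi_x(q)$.

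Third, homogeneity gives
$$E_{\xi'}Z\big(\sqrt{1-\theta}\,\xi+\sqrt\theta\,\xi'\big)=\int e^{\sqrt{1-\theta}\,\xi\cdot h-(1-\theta)|h|^2/2}\mu(dh)=(1-\theta)^{-\lambda}Z(\xi).$$
By Borell's inequality,
$$\frac1\theta\log EZ^\theta\le E\log Z-\lambda\log(1-\theta)\le E\log Z+\frac{\lambda\theta}{1-\theta}.$$
Subadditivity of $t\mapsto t^\theta$ gives $E(Z^*)^\theta\le2^{k(1-\theta)}EZ^\theta$. Therefore
$$E\log Z^*\le\frac1\theta\log E(Z^*)^\theta\le E\log Z+\frac{1-\theta}{\theta}\,k\log2+\frac{\lambda\theta}{1-\theta}.$$
Optimizing $\theta$ yields $c(q)\le c^*(q)+2\sqrt{\lambda k\log2}$.

Combining the three comparisons with Step 1 for $\mu^*$,
$$c(q)-c(q')\le c^*(q)-c^*(q')+2\sqrt{\lambda k\log2}\le\log\sum_x\pi_x(q)(q'_x)^{-\lambda}+\eta(\lambda).\qquad∎$$

**Proof of Theorem 3.** *Lower bound.* Take any model, and let $\delta$ be the maximum in the definition of the gap. By (4),
$$\sum_x\pi_x(q_0)\Big(1-\frac{W_x}M\Big)\le\delta .$$
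So $\pi(q_0)$ gives mass at most $\delta/\gamma_0$ to $\{x:W_x<M\}$. Since $W_x\ge1/M'$ everywhere,
$$\sum_x\pi_x(q_0)W_x^{-\lambda}\le M^{-\lambda}\big(1+R^\lambda\delta/\gamma_0\big).$$
In the same way,
$$\sum_x\pi_x(q_1)W_x^{\lambda}\le (M')^{-\lambda}\big(1+R^\lambda\delta/\gamma_0\big).$$
Add (7) for $(q_0,q_1)$ and for $(q_1,q_0)$. The values of $c$ cancel, leaving
$$0\le-\lambda\log R+2\log\big(1+R^\lambda\delta/\gamma_0\big)+2\eta(\lambda).$$
This rearranges to the lower bound in (8).

For a positive integer $j$, the product measure $\mu^{\otimes j}$, with blocks grouped by input, is $j\lambda$-homogeneous. Its function $c$ is $j$ times that of $\mu$, so it has the same shares. The lower bound therefore remains valid with $j\lambda$ in place of $\lambda$.

The left side of (8) is continuous and positive beyond some $\lambda_1>0$. Every $\lambda\in(0,\Lambda]$ has a multiple in $[\lambda_1,\lambda_1+\Lambda]$. This proves that the gap is bounded away from zero on bounded ranges.

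*Upper bound.* Choose inputs $x_+,x_-$ with $W_{x_+}=M$ and $W_{x_-}=1/M'$. Let $\varrho$ be supported on these two coordinate axes, with density $2\lambda At^{2\lambda-1}$ on the first and $2\lambda t^{2\lambda-1}$ on the second, where $A>0$. Then (9) becomes
$$Z=a_N^{2\lambda}\big(Aq_{x_+}^{-\lambda}U_++q_{x_-}^{-\lambda}U_-\big),\qquad U_\pm=\int_0^\infty2\lambda t^{2\lambda-1}Y_{x_\pm}(t)\,dt .$$
The variables $U_\pm$ do not depend on $q$, and they tend to one in probability by Lemma 4.

By (3), the shares of $x_+$ and $x_-$ are the expected relative weights of the two summands. Their ratio thus tends to $A(q_{x_-}/q_{x_+})^\lambda$. Passing from $q_0$ to $q_1$ multiplies this limit by $R^{-\lambda}$. Choose $A$ so that the limit at $q_0$ is $R^{\lambda/2}$. Then
$$\pi_{x_+}(q_0),\ \pi_{x_-}(q_1)\ \longrightarrow\ 1-\frac1{1+R^{\lambda/2}} .$$
By (4), $S(q_0,q_1)\ge M\lambda\,\pi_{x_+}(q_0)$ and $S(q_1,q_0)\ge M'\lambda\,\pi_{x_-}(q_1)$. Lemma 3 supplies polynomial models with the same $\lambda$ and arbitrarily close shares. This proves the upper bound in (8), and the asymptotic formula follows from $\eta(\lambda)=O(\sqrt\lambda)$. ∎
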